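# Coupling with Communication and the Earth Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds a distribution $\mathcal P$ over $\{0,1\}^d$, Bob holds a distribution $\mathcal Q$, and they want samples $a\sim\mathcal P$ and $b\sim\mathcal Q$ that are as close as possible. When "close" means "equal", Gumbel sampling fails at most twice as often as the optimal coupling and uses no communication. Daliri, Musco, and Suresh showed that $O(d+\log(1/\epsilon))$ bits reduce this loss to an additive $\epsilon$.

Does communication help as much when closeness is measured by Hamming distance? The optimum is then the Earth Mover's Distance (EMD), and Gumbel sampling is within a factor $2d$ of it. We prove that a polynomial loss is unavoidable: every protocol that exchanges $\mathrm{poly}(d)$ bits, *in any number of rounds*, loses a factor $d^{\Omega(1)}$. Moreover, for an absolute constant $c>0$, achieving a factor $c\log d$ takes $2^{d^c}$ bits.

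The same bounds hold for estimating the EMD, where the best lower bound we know of for a factor $\alpha$ was $\Omega(d/\alpha)$ [Andoni, Indyk, Krauthgamer, SODA 2008]. In particular, no streaming algorithm with polylogarithmic space and polylogarithmically many passes approximates high-dimensional EMD within $d^{o(1)}$.

## 1 Introduction

This paper studies how much two parties must communicate to sample from a good coupling. Alice knows only $\mathcal P$ and Bob knows only $\mathcal Q$, both distributions over $\{0,1\}^d$. They share random numbers and may exchange messages. At the end, Alice outputs $a\sim\mathcal P$ and Bob outputs $b\sim\mathcal Q$.

Daliri, Musco, and Suresh [DMS24] consider the objective $\Pr[a\ne b]$, whose minimum is the total variation distance $D_{\rm TV}(\mathcal P,\mathcal Q)$. Without communication, Gumbel sampling gives $\Pr[a\neq b]\le 2D_{\rm TV}(\mathcal P,\mathcal Q)$, and the factor 2 cannot be improved [BGH+20]. With $O(d+\log(1/\epsilon))$ bits in expectation, the protocol of [DMS24] achieves $D_{\rm TV}(\mathcal P,\mathcal Q)+\epsilon$.

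We consider the number of positions in which $a$ and $b$ differ. Its minimum expected value is
$$\mathrm{EMD}(\mathcal P,\mathcal Q)=\min_{\text{couplings }\mathcal C}\ \mathbb E_{(a,b)\sim\mathcal C}\|a-b\|_1 .$$
A protocol has *distortion* $\alpha$ if $\mathbb E\|a-b\|_1\le\alpha\cdot\mathrm{EMD}(\mathcal P,\mathcal Q)$ for all inputs. Since $D_{\rm TV}\le \mathrm{EMD}$ and $\|a-b\|_1\le d$, we have the following baseline.

**Fact 1.** *Gumbel sampling has distortion $2d$ and uses no communication.*

### 1.1 Motivation

For long outputs, equality is a demanding objective. Two distributions over strings can have total variation distance 1 and still admit a coupling that changes only a few positions. Hamming distance is the simplest objective that gives credit for this.

Without communication, Fact 1 is tight up to a constant. A communication-free protocol embeds EMD into $L_1$, and every such embedding has distortion $\Omega(d)$ [KN06]. But in [DMS24], the communication-free barrier disappears once the parties can exchange a few samples' worth of bits. It is reasonable to hope that $\mathrm{poly}(d)$ bits would likewise give constant distortion here.

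Such a protocol would also estimate the EMD, since Alice can send $a$ to Bob. So the question is tied to a long-standing gap in sketching and streaming, where constant-factor estimation with $\mathrm{poly}(d)$ bits had been neither achieved nor ruled out [AIK08, CJLW22].

### 1.2 Our Contributions

We rule it out, with no restriction on the number of rounds. The *cost* of a protocol is its expected communication on the worst input. An *$\alpha$-estimator* is a protocol in which Bob outputs a number between $\mathrm{EMD}$ and $\alpha\cdot\mathrm{EMD}$ with probability at least $2/3$.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Let $\alpha,k\ge2$ be integers and suppose that*
$$d\ \ge\ \min\left\{\alpha^{C\log k},\ (2^\alpha k)^C\right\}.$$
*Then every protocol with distortion $\alpha$ on $\{0,1\}^d$, and every $\alpha$-estimator, has cost more than $\alpha^k$.*

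Each term in the minimum gives one part of the next statement.

**Corollary 3.** *There is an absolute constant $c>0$ such that, for every fixed $B\ge2$ and all large enough $d$:*

1. *Every protocol of cost at most $d^B$ has distortion at least $d^{c/\log B}$.*
2. *Every protocol with distortion at most $c\log d$ has cost at least $2^{d^c}$.*

*Both statements also hold for estimators.*

The hard inputs are built from *pipes*, which are columns of points. Alice's and Bob's copies of a pipe carry labels that together determine a sign, which neither party can see alone. A cheap coupling is forced to shift the pipe up or down according to this sign. One point then spills out of the end, and a pipe of the opposite sign must absorb it. In the close case, a hidden translation pairs up pipes of opposite sign. In the far case, even many translations together cannot balance the signs (Section 3).

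We then show that a short protocol learns little more than a few signs, which is not enough to tell the cases apart (Section 4). Finally, we move the instance into the Hamming cube, using an embedding that applies to any graph whose edges are recognized by a small circuit (Section 5).

We have not optimized the constants. We also do not know whether the dependence on $B$ in Corollary 3 is necessary.

### 1.3 Related Work

Communication-free coupling for metric costs goes back to Kleinberg and Tardos [KT02] and Charikar [Cha02], and was studied systematically by Li and Anantharam [LA19]. Mai et al. [MND+26] study coupling samplers with communication. Their lower bounds are polynomial in $1/\epsilon$ and apply to samplers that also certify the cost to additive error $\epsilon$.

For estimation, Chen, Jayaram, Levi, and Waingarten [CJLW22] approximate the EMD between $n$-point multisets within $\tilde O(\log n)$, using two passes and polylogarithmic space. The closest earlier result to ours is the $\Omega(d/\alpha)$ communication lower bound of Andoni, Indyk, and Krauthgamer [AIK08]. See [PSW26] for a recent account of the gap it leaves.

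Our proof borrows several ideas.

- The hidden translation is a form of Simon's problem [Sim97]. To reach large $\alpha$, we use the low-weight Reed–Muller codewords behind the short code [BGH+15].
- Section 4 adapts the dense-rectangle method of [GLM+16, GPW20]. Our labels are far from independent, so we prove the version we need.
- Representing points by cosets of a code is due to Khot and Naor [KN06].
- The evaluation tables and power-sum decoding in Lemma 9 are adapted from OpenAI's hardness proof for the closest vector problem [Ope26]; see also [HS26]. We include a full proof.

## 2 Preliminaries

**Notation.** Logarithms are base 2, and $[n]=\{1,\dots,n\}$. A *rectangle* is a product $A\times B$ of a set of Alice's inputs and a set of Bob's inputs. If a deterministic protocol sends at most $c$ bits, including its answer, then the inputs with a given answer form a disjoint union of at most $2^c$ rectangles.

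**Standard Facts.** Besides Hoeffding's inequality, we use the following.

- *Sheppard's formula.* If $G,G'$ are jointly Gaussian and standard, with correlation $\rho$, then $\mathbb E[\operatorname{sign}G\cdot\operatorname{sign}G']=\frac2\pi\arcsin\rho$.
- *Weil's bound* [Wei48]. If $p$ is prime and $F\in\mathbb F_p[X]$ satisfies $1\le\deg F<p$, then $\big|\sum_{\omega\in\mathbb F_p}e^{2\pi\sqrt{-1}F(\omega)/p}\big|\le(\deg F-1)\sqrt p$.
- *Valuations.* A valuation on a field extends to its algebraic closure. If all entries of a matrix have valuation at least $j$, then so do its eigenvalues.

**Parameters.** Fix integers $R\ge2$ and $h\ge s\ge1$, and a number $\beta$, in one of two regimes:
$$\text{(i) } 2^s\ge4R\text{ and }\beta=1/7,\qquad\qquad\text{(ii) } s=1\text{ and }\beta=2^{-R}.$$
Define
$$K=\sum_{j=0}^s\binom hj,\qquad M=4R,\qquad \eta=\frac{\beta}{2M},\qquad L=\left\lceil \frac{2(Rh+10)}{\eta^2}\right\rceil,\qquad T=\left\lfloor \frac{2^{(h-s)/4}}{50}\right\rfloor .$$
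We assume $T\ge 1$. The gap in our instances will be $\Theta(R)$, and the communication lower bound will be about $T$.

Let $\mathbb G=\mathbb F_2^K$, with coordinates indexed by the multilinear monomials of degree at most $s$ in $h$ variables. For a *direction* $i\in\mathbb F_2^h$, let $g_i\in\mathbb G$ list the values of these monomials at $i$. We identify a polynomial $f$ of degree at most $s$ with its coefficient vector, so that $\langle f,g_i\rangle=f(i)$. A *site* is a pair $(j,u)\in[L]\times\mathbb G$. There are $N=L2^K$ sites.

## 3 A Hard Coupling Problem on a Graph

### 3.1 Hidden Signs

For a tuple $I$ of $R$ directions, let $H_I$ be the span of $\{g_i:i\in I\}$. For $z\in\{\pm1\}^{\mathbb G}$, let $\bar z^I_u$ be the average of $z$ over the coset $u+H_I$.

**Lemma 4.** *There are distributions $\mathcal N$ and $\mathcal N_i$, for $i\in\mathbb F_2^h$, on $\{\pm1\}^{\mathbb G}$ with the following properties.*

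1. *If $z\sim\mathcal N_i$, then $z_{u+g_i}=-z_u$ for all $u$.*
2. *If $z\sim\mathcal N$, then $\mathbb E\max(\bar z_u^I,0)\ge\beta/2$ for all $I$ and $u$.*
3. *Let $\nu_0=\mathcal N^{\otimes L}$, and let $\nu_1$ be the average of $\mathcal N_i^{\otimes L}$ over all directions $i$. For every set $J$ of at most $T$ sites and every $\sigma\in\{\pm1\}^J$,*
$$\nu_1(z_J=\sigma)\ge0.98\,\nu_0(z_J=\sigma).$$

*Proof.* Let $f_0$ be a uniformly random polynomial of degree at most $s$. Let $f_1$ be the product of $s$ independent, uniformly random affine functions. For each of these, the values at distinct points are pairwise independent. They equal 1 with probability $1/2$ and $2^{-s}$, respectively. Write $\chi_f(v)=(-1)^{\langle f,v\rangle}$ and set
$$\Sigma(v)=\frac12\sum_{e=0}^1\mathbb E\,\chi_{f_e}(v),\qquad \Sigma_i(v)=\frac12\sum_{e=0}^1\mathbb E\big[\chi_{f_e}(v)\mid f_e(i)=1\big].$$
These are averages of characters, so $\Sigma(u+u')$ and $\Sigma_i(u+u')$ are covariance matrices with unit diagonal. Let $\mathcal N$ and $\mathcal N_i$ be the laws of the signs of the corresponding centered Gaussian vectors. Part 1 holds because $\Sigma_i(g_i)=-1$.

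**Part 2.** Note that $\mathbb E\chi_{f_0}(v)=\mathbf 1[v=0]$. In regime (i), $f_1$ vanishes on all of $I$ with probability at least $1-R2^{-s}\ge3/4$. Hence $\Sigma(v)\ge1/4$ for all $v\in H_I$, and Sheppard's formula gives $\mathbb E(\bar z_u^I)^2\ge1/(2\pi)\ge\beta$.

In regime (ii), $f_1$ has the same law as $f_0$. The signs are then independent, so $\mathbb E(\bar z_u^I)^2=1/|H_I|\ge\beta$.

In both regimes, $\bar z_u^I$ is symmetric and bounded by 1. Therefore $\mathbb E\max(\bar z_u^I,0)=\frac12\mathbb E|\bar z_u^I|\ge\beta/2$.

**Part 3.** Fix $v$, let $f$ be $f_0$ or $f_1$, and let $\delta=\Pr[f(i)=1]$. The real random variables $Y_i=(f(i)-\delta)/\sqrt{\delta(1-\delta)}$ are orthonormal, and
$$\mathbb E[\chi_f(v)\mid f(i)=1]-\mathbb E\chi_f(v)=\sqrt{(1-\delta)/\delta}\cdot\mathbb E[\chi_f(v)Y_i].$$
By Bessel's inequality, the squares of these quantities sum over $i$ to at most $1/\delta\le2^s$. By convexity,
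$$\mathbb E_i\,(\Sigma_i(v)-\Sigma(v))^2\le2^{s-h}.$$

Let $\mathbf C$ and $\mathbf C_i$ be the covariance matrices on $J$ of the Gaussians behind $\mathcal N^{\otimes L}$ and $\mathcal N_i^{\otimes L}$. The $f_0$ term gives $\mathbf C\succeq\frac12\mathrm{Id}$, and the last display gives $\mathbb E_i\|\mathbf C_i-\mathbf C\|_F^2\le T^22^{s-h}$. Put $\epsilon=1/(100T)$. By Markov's inequality, $\|\mathbf C_i-\mathbf C\|_F\le\epsilon/2$ for all but a fraction $4\cdot10^4T^42^{s-h}\le0.01$ of the directions. For these directions,
$$(1-\epsilon)\mathbf C\preceq \mathbf C_i\preceq(1+\epsilon)\mathbf C .$$
So the density of $N(0,\mathbf C_i)$ is everywhere at least
$$\left(\frac{1-\epsilon}{1+\epsilon}\right)^{|J|/2}\ge(1-\epsilon)^T\ge0.99$$
times the density of $N(0,(1-\epsilon)\mathbf C)$. Rescaling a Gaussian vector does not change its signs, and $0.99^2\ge0.98$. ∎

### 3.2 From Signs to Distributions

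**Labels.** Choose a prime $p$ between $(10^5RN)^2$ and twice that number. Let $V=\mathbb F_p^{R+1}$ and $\gamma(\omega)=(\omega,\omega^2,\dots,\omega^{R+1})$. Given signs $z\in\{\pm1\}^N$, independently at each site draw
$$x_{j,u}\in V\text{ uniformly},\qquad \omega_{j,u}\in\mathbb F_p\setminus\{0\}\text{ uniformly},\qquad y_{j,u}=x_{j,u}+z_{j,u}\,\gamma(\omega_{j,u}).$$
Let $\mu_z$ be the law of $(x,y)\in V^N\times V^N$. Alice receives $x$ and Bob receives $y$. We write $\Pr_0$ when $z\sim\nu_0$ and $\Pr_1$ when $z\sim\nu_1$.

**The Graph.** A *cell* is a triple $(u,\ell,\tau)\in\mathbb G\times V\times[M]$, consisting of an address, a label, and a height. For a direction $i$, an *$i$-move* between cells is one of the following.

- A **slide** takes $(u,\ell,\tau)$ to $(u,\ell+\varepsilon\gamma(\omega),\tau+\varepsilon)$, where $\varepsilon\in\{\pm1\}$ and $\omega\ne0$.
- A **hop** takes $(u,\ell,\tau)$ to $(u+g_i,\ell',\tau)$, where $\tau\in\{1,M\}$ and $\ell'$ is arbitrary.

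The reverse of an $i$-move is an $i$-move. The vertices of the graph $\Gamma$ are $L$-tuples of cells. Two tuples are adjacent if there is a *single* direction $i$ such that they differ by an $i$-move in every coordinate.

**The Distributions.** Alice's distribution $\hat{\mathcal P}$ on $\Gamma$ has independent coordinates. Coordinate $j$ is $(u,x_{j,u},\tau)$, with $(u,\tau)$ uniform in $\mathbb G\times[M]$. Bob defines $\hat{\mathcal Q}$ in the same way from $y$.

**Lemma 5.** *Under $\Pr_1$, there is always a coupling of $\hat{\mathcal P}$ and $\hat{\mathcal Q}$ supported on edges of $\Gamma$. Under $\Pr_0$, with probability at least $0.99$, every coupling satisfies $\Pr[\mathrm{dist}_\Gamma(a,b)\le R]\le0.01$.*

*Proof.* Suppose first that $z\sim\mathcal N_i^{\otimes L}$. Fix a coordinate $j$ and drop it from the notation. If $\tau+z_u\in[M]$, slide Alice's cell $(u,x_u,\tau)$ to Bob's cell $(u,y_u,\tau+z_u)$.

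This leaves one cell of each party unmatched at address $u$. If $z_u=1$, Alice's has height $M$ and Bob's has height 1. If $z_u=-1$, the heights are reversed. Since $z_{u+g_i}=-z_u$, Alice's unmatched cell at $u$ can hop to Bob's unmatched cell at $u+g_i$. We obtain a bijection made of $i$-moves. Applying these bijections in all coordinates gives the coupling.

Now suppose that $z\sim\nu_0$. For a tuple $I$ and a coordinate $j$, let $U_{I,j}$ be the union of the cosets of $H_I$ on which $z_{j,\cdot}$ has positive average. Write $u_j,\tau_j$ for the addresses and heights of a tuple $a$, and $u_j',\tau_j'$ for those of $b$. Define
$$S_I(a)=\#\{j: u_j\in U_{I,j},\ \tau_j+z_{j,u_j}>2R\},\qquad S'_I(b)=\#\{j: u'_j\in U_{I,j},\ \tau'_j>2R\}.$$

**Short paths preserve the count.** Let $a$ and $b$ lie in the supports of $\hat{\mathcal P}$ and $\hat{\mathcal Q}$, and suppose a path of at most $R$ edges joins them. Let $I$ contain the directions of this path. We claim that $S_I(a)=S_I'(b)$.

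In each coordinate, $u_j'\in u_j+H_I$, so $u_j\in U_{I,j}$ if and only if $u_j'\in U_{I,j}$. It remains to compare the heights.

*Case 1: coordinate $j$ makes a hop.* Then $\tau_j$ and $\tau'_j$ are within $R$ of the same end of $[M]$. Since $M=4R$ and $R\ge2$, the two height conditions agree.

*Case 2: coordinate $j$ only slides.* Then $u_j'=u_j$, and the slides $(\varepsilon_r,\omega_r)$ satisfy
$$\sum_r\varepsilon_r\gamma(\omega_r)-z_{j,u_j}\gamma(\omega_{j,u_j})=0.$$
The vectors $\gamma(\omega)$ for at most $R+1$ distinct nonzero $\omega$ are linearly independent. So, after collecting equal terms, every coefficient is $0$ modulo $p$. The coefficients are integers of magnitude at most $R+1<p$, so they are all $0$. Adding them gives $\sum_r\varepsilon_r=z_{j,u_j}$, that is, $\tau_j'=\tau_j+z_{j,u_j}$. This proves the claim.

**Typical counts differ.** Take probabilities over both the inputs and the samples $a\sim\hat{\mathcal P}$, $b\sim\hat{\mathcal Q}$. Each of $S_I(a)$ and $S_I'(b)$ is then a sum of $L$ independent indicators. For uniform $\tau$ and a sign $\varepsilon$, we have $\Pr[\tau+\varepsilon>2R]-\Pr[\tau>2R]=\varepsilon/M$. By part 2 of Lemma 4,
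$$\mathbb ES_I(a)-\mathbb ES'_I(b)=\frac1M\sum_{j=1}^L\mathbb E\big[\mathbf 1[u\in U_{I,j}]\,z_{j,u}\big]\ge\eta L ,$$
where $u$ is uniform in $\mathbb G$.

Let $t_I$ be the midpoint of the two expectations. Call $a$ *bad* if $S_I(a)\le t_I$ for some $I$, and call $b$ *bad* if $S_I'(b)\ge t_I$ for some $I$. Hoeffding's inequality and a union bound give
$$\mathbb E\big[\hat{\mathcal P}(\text{bad})+\hat{\mathcal Q}(\text{bad})\big]\le2\cdot2^{Rh}e^{-\eta^2L/2}\le10^{-4}.$$
So with probability at least $0.99$ over the inputs, the two bad masses sum to at most $0.01$. By the claim, any pair at distance at most $R$ contains a bad tuple. ∎

## 4 Communication Reveals Few Signs

Part 3 of Lemma 4 says that reading $T$ signs does not separate $\nu_1$ from $\nu_0$. We now show the same for roughly $T$ bits of communication.

**Lemma 6.** *If $\mathcal E\subseteq V^N\times V^N$ is a disjoint union of at most $2^c$ rectangles, then*
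$${\Pr}_1[\mathcal E]\ge0.94\,{\Pr}_0[\mathcal E]-9\cdot2^{c-T}.$$

A *piece* is a nonempty rectangle $A\times B$ together with a set $J$ of *fixed* sites, such that $x_J$ is constant on $A$ and $y_J$ is constant on $B$. The other sites are *free*. Let $\rho_A=|A|/|V|^{N-|J|}$, and define $\rho_B$ likewise.

The side $A$ is *dense* if, for every set $S$ of free sites and every $\xi\in V^S$,
$$\Pr_{x\in A}[x_S=\xi]\le(216/|V|)^{|S|}.$$
Density of $B$ is defined in the same way. A piece is *structured* if both sides are dense. Writing $\mu_z(x_J,y_J)$ for the probability of the fixed values, define the *weight* and the *potential* of a piece by
$$w_z=\mu_z(x_J,y_J)\,\rho_A\rho_B,\qquad \Psi_z=2^{|J|}\mu_z(x_J,y_J)\,(\rho_A\rho_B)^{1/3}.$$
The weight is a nonnegative function of $z_J$ alone, and $2^{|J|}w_z\le\Psi_z$.

**Claim 7.** *For a structured piece and every $z$, $\ 0.98\,w_z\le\mu_z(A\times B)\le1.02\,w_z$.*

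*Proof.* For $F:V\to\mathbb R$, let $(\mathcal T_\pm F)(\ell)=\mathbb E_{\omega\neq0}F(\ell\pm\gamma(\omega))$. These operators are diagonal in the Fourier basis. Let $\Pi$ be the projection onto constant functions. By Weil's bound,
$$\|\mathcal T_\pm-\Pi\|\le\lambda:=\frac{R\sqrt p+1}{p-1}\le\frac{4R}{\sqrt p}\le\frac{0.01}{216N}.$$

With inner products taken under the uniform measure on the free sites,
$$\mu_z(A\times B)=\mu_z(x_J,y_J)\cdot\Big\langle \mathbf 1_A,\Big(\bigotimes_{e\notin J}\mathcal T_{z_e}\Big)\mathbf 1_B\Big\rangle .$$
Expand each factor as $\Pi+(\mathcal T_{z_e}-\Pi)$. The term that uses $\Pi$ everywhere is $\rho_A\rho_B$.

The term that uses $\mathcal T_{z_e}-\Pi$ exactly on $S$ has magnitude at most $\lambda^{|S|}\|F_S\|_2\|F'_S\|_2$, where $F_S=\mathbb E[\mathbf 1_A\mid x_S]$ and $F'_S=\mathbb E[\mathbf 1_B\mid y_S]$. The function $F_S$ has mean $\rho_A$, and density gives $0\le F_S\le216^{|S|}\rho_A$. Hence $\|F_S\|_2^2\le216^{|S|}\rho_A^2$, and similarly for $F'_S$. The terms with $S\ne\emptyset$ therefore total at most
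$$\big((1+216\lambda)^N-1\big)\rho_A\rho_B\le0.02\,\rho_A\rho_B.\qquad∎$$

**Claim 8.** *Every rectangle has a partition into structured pieces, not depending on $z$, whose potentials sum to at most $9$ for every $z$.*

*Proof.* We first prove the following statement by induction on the number of free sites.

> A piece with at least one dense side and potential $\Psi_z$ has a partition into structured pieces of total potential at most $3\Psi_z$.

Both marginals of $\mu_z$ are uniform, so by symmetry we may assume that $B$ is dense. We split $A$ into parts $A_1,A_2,\dots$ greedily. At step $r$, let $A'$ be what remains of $A$. Choose an inclusion-maximal set $S$ of free sites for which some $\xi$ satisfies
$$\Pr_{x\in A'}[x_S=\xi]\ge(216/|V|)^{|S|}.$$
The empty set qualifies, so such an $S$ exists. Let $A_r=\{x\in A':x_S=\xi\}$. By maximality, $A_r$ is dense once $S$ is fixed. With $\pi_r=|A_r|/|A|$ and $\pi_{\ge r}=|A'|/|A|$, we have
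$$\pi_r|V|^{|S|}\ge216^{|S|}\pi_{\ge r}.$$

Split $A_r\times B$ according to the value of $y_S$. This gives pieces with fixed set $J\cup S$. In each of them, $\rho_A$ has been multiplied by $\pi_r|V|^{|S|}$. Since $B$ was dense, $\rho_B$ has been multiplied by at most $216^{|S|}$. Also $\sum_{y_S}\mu_z(\xi,y_S)\le|V|^{-|S|}$. So these pieces have total potential at most
$$\Psi_z\cdot2^{|S|}\,|V|^{-|S|}\big(\pi_r|V|^{|S|}\big)^{1/3}6^{|S|}
=\Psi_z\cdot12^{|S|}\,\pi_r\big(\pi_r|V|^{|S|}\big)^{-2/3}
\le\Psi_z\cdot3^{-|S|}\,\pi_r\,\pi_{\ge r}^{-2/3}.$$

If $S=\emptyset$, the one new piece is already structured. Otherwise each new piece has a dense side and fewer free sites. We apply the induction hypothesis, whose factor 3 is cancelled by $3^{-|S|}$. The statement follows because
$$\sum_r\pi_r\,\pi_{\ge r}^{-2/3}\le\int_0^1t^{-2/3}\,dt=3.$$

Now take any nonempty rectangle $A\times B$. Apply the statement to $A\times V^N$ with $J=\emptyset$, which has potential at most 1. Intersect Bob's side of each resulting piece with $B$, discarding empty pieces. This does not increase any potential, and Alice's sides remain dense. A second application of the statement finishes the proof. ∎

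*Proof of Lemma 6.* Partition each rectangle of $\mathcal E$ using Claim 8. For every $z$, the pieces with $|J|>T$ have total weight at most $9\cdot2^{c-T}$. Let $F(z)$ be the total weight of the other pieces. By Claim 7,
$${\Pr}_0[\mathcal E]\le1.02\,\big(\mathbb E_{\nu_0}F+9\cdot2^{c-T}\big)\qquad\text{and}\qquad{\Pr}_1[\mathcal E]\ge0.98\,\mathbb E_{\nu_1}F .$$
The function $F$ is a sum of nonnegative functions of at most $T$ signs each. Part 3 of Lemma 4 therefore gives $\mathbb E_{\nu_1}F\ge0.98\,\mathbb E_{\nu_0}F$. Finally, $0.98^2/1.02\ge0.94$. ∎

## 5 From Graphs to the Hamming Cube

The graph $\Gamma$ is exponentially large, but a small circuit recognizes its edges. This turns out to be enough to reproduce its short distances in a cube of polynomial dimension. Apart from $R$, the notation of this section is independent of the previous ones.

### 5.1 Encoding Satisfying Assignments

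**Lemma 9.** *Let $\mathcal V\subseteq\mathbb F_2^D$ be the solution set of $m$ constraints, each on at most three bits, where every bit appears in some constraint. There are integers $W\ge1$ and $d'\le(DmR)^{O(1)}$ and a map $\mathrm{enc}:\mathcal V\to\mathbb F_2^{d'}$ such that:*

1. *Every $\mathrm{enc}(v)$ has Hamming weight $W$.*
2. *If $\mathcal A\subseteq\mathcal V$ and $\sum_{v\in\mathcal A}\mathrm{enc}(v)$ has weight at most $RW/2$, then $\sum_{v\in\mathcal A}v$ is a sum of at most $R$ elements of $\mathcal V$.*

Put $\kappa=Rm$ and $E=10\kappa^2D$. Let $q$ be the least power of two that is at least $8E\kappa^2D$. Fix distinct $\theta_1,\dots,\theta_D\in\mathbb F_q$. For $v\in\mathcal V$, let $P_v\in\mathbb F_q[X]$ be the polynomial of degree less than $D$ with $P_v(\theta_e)=v_e$ for all $e$.

The string $\mathrm{enc}(v)$ has a block of $8q$ bits for each constraint $\mathsf C$ and each point $\xi\in\mathbb F_q$. This block contains a single 1, in position $(v|_{\mathsf C},P_v(\xi))$. Part 1 thus holds with $W=mq$ and $d'=8mq^2$.

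For $\mathcal B\subseteq\mathcal V$, let $\mathrm{Odd}_\xi(\mathcal B)$ be the set of values that $P_v(\xi)$ takes an odd number of times as $v$ ranges over $\mathcal B$. Let $\mathbb K$ be an algebraic closure of $\mathbb F_q(X)$. For each $e$, fix a valuation $\mathrm{val}_e$ on $\mathbb K$ that extends the order of vanishing at $\theta_e$. We use the convention $0^0=1$.

**Claim 10.** *Suppose that $|\mathrm{Odd}_\xi(\mathcal B)|\le r_0\le\kappa$ for at least $q/2$ points $\xi$. Then there is a set $Z\subseteq\mathbb K$ of size at most $r_0$ such that*
$$\sum_{\zeta\in Z}\zeta^j=\sum_{v\in\mathcal B}P_v^j\qquad\text{for }0\le j\le E.$$
*Moreover, if $v_e$ equals the same bit $\sigma$ for all $v\in\mathcal B$, then $\mathrm{val}_e(\zeta-\sigma)>0$ for all $\zeta\in Z$.*

*Proof.* Let $Q_j=\sum_{v\in\mathcal B}P_v^j$, a polynomial of degree at most $jD$. In characteristic two,
$$Q_j(\xi)=\sum_{w\in\mathrm{Odd}_\xi(\mathcal B)}w^j.$$
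Consider only the points $\xi$ in the hypothesis, and let $r$ be the largest size of $\mathrm{Odd}_\xi(\mathcal B)$ among them. If $r=0$, every $Q_j$ with $j\le E$ has more than $ED$ roots and so is zero, and we take $Z=\emptyset$.

Otherwise, let $\mathbf H=(Q_{a+b})_{0\le a,b<r}$ and $\Delta=\det\mathbf H$. The value $\Delta(\xi)$ is a nonzero squared Vandermonde determinant when $|\mathrm{Odd}_\xi(\mathcal B)|=r$, and is zero when the set is smaller. Thus $\Delta\neq0$. Since $\deg\Delta\le\kappa^2D$, at least $q/2-\kappa^2D$ of our points have $\Delta(\xi)\ne0$. Call these points *regular*.

Define $G(Y)=Y^r+\sum_{b<r}G_bY^b$ over $\mathbb F_q(X)$ by the linear system
$$Q_{a+r}+\sum_{b<r}G_bQ_{a+b}=0\qquad(0\le a<r).$$
By Cramer's rule, each $\Delta G_b$ is a polynomial of degree at most $\kappa^2D$. At a regular point the system is nonsingular, and the coefficients of $\prod_{w\in\mathrm{Odd}_\xi(\mathcal B)}(Y-w)$ solve it. So $G$ specializes to this product. In particular, $G$ has nonzero discriminant. Let $Z$ be its set of $r$ distinct roots.

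By Newton's identities, $\sum_{\zeta\in Z}\zeta^j$ is an integer polynomial of degree at most $j$ in the $G_b$. For $j\le E$, it follows that $\Delta^j\big(\sum_{\zeta}\zeta^j-Q_j\big)$ is a polynomial in $X$ of degree at most $2E\kappa^2D$. It vanishes at every regular point, and there are more than $2E\kappa^2D$ of these. Hence it is zero, which proves the first assertion.

For the second assertion, take $j=\kappa^2D+1$ and consider the matrix
$$\mathbf B=\Big(\sum_{v\in\mathcal B}(P_v-\sigma)^jP_v^{a+b}\Big)_{0\le a,b<r}.$$
Its entries are divisible by $(X-\theta_e)^j$. Let $\mathbf U=(\zeta^a)_{a<r,\,\zeta\in Z}$. Since $j+2r-2\le E$, the first assertion gives
$$\mathbf H=\mathbf U\mathbf U^{\mathsf T}\qquad\text{and}\qquad \mathbf B=\mathbf U\,\mathrm{diag}\big((\zeta-\sigma)^j\big)\,\mathbf U^{\mathsf T}.$$
So $\mathbf B\,\mathrm{adj}(\mathbf H)$ has eigenvalues $\Delta\cdot(\zeta-\sigma)^j$, and all of its entries have valuation at least $j$. We conclude that
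$$j\cdot\mathrm{val}_e(\zeta-\sigma)\ge j-\mathrm{val}_e(\Delta)\ge j-\kappa^2D>0.\qquad∎$$

*Proof of Lemma 9.* It remains to prove part 2. For a constraint $\mathsf C$ and a satisfying assignment $\sigma$ of its bits, let $\mathcal A_{\mathsf C,\sigma}=\{v\in\mathcal A:v|_{\mathsf C}=\sigma\}$. The hypothesis says that
$$\sum_{\mathsf C,\sigma,\xi}|\mathrm{Odd}_\xi(\mathcal A_{\mathsf C,\sigma})|\le Rmq/2 .$$
By Markov's inequality, Claim 10 applies to each $\mathcal A_{\mathsf C,\sigma}$ with $r_0=\kappa$, giving a set $Z_{\mathsf C,\sigma}$.

Some constraint $\mathsf C$ contributes at most $Rq/2$ to the sum, and $\mathrm{Odd}_\xi(\mathcal A)\subseteq\bigcup_\sigma\mathrm{Odd}_\xi(\mathcal A_{\mathsf C,\sigma})$. So the claim also applies to $\mathcal A$ with $r_0=R$, giving a set $Z$ of size at most $R$.

For every constraint $\mathsf C$ and every $j\le E$,
$$\sum_{\zeta\in Z}\zeta^j=\sum_\sigma\sum_{\zeta\in Z_{\mathsf C,\sigma}}\zeta^j .$$
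At most $9\kappa\le E$ distinct elements occur in this identity. By the Vandermonde determinant, each occurs an even number of times in total. Hence every $\zeta\in Z$ belongs to $Z_{\mathsf C,\sigma}$ for some $\sigma$.

Claim 10 now shows that for each $\zeta\in Z$ and each $e$ there is a bit $v_e^\zeta$ with $\mathrm{val}_e(\zeta-v^\zeta_e)>0$. This bit is unique because $\mathrm{val}_e(1)=0$. So $v^\zeta$ agrees with a satisfying assignment of every constraint, which means that $v^\zeta\in\mathcal V$.

Finally, reduce the identity $\sum_{v\in\mathcal A}P_v=\sum_{\zeta\in Z}\zeta$ modulo elements of positive $\mathrm{val}_e$. This gives $\sum_{v\in\mathcal A}v_e=\sum_{\zeta\in Z}v_e^\zeta$ for every $e$. ∎

### 5.2 Embedding a Graph

**Lemma 11.** *Let $\Gamma$ be a graph on $n$-bit strings. Suppose that a Boolean circuit of size $S\ge n$ accepts $(a,b,w)$ for some witness $w$ exactly when $a$ and $b$ are adjacent. Then there are integers $W\ge1$ and $n\le d_0\le(SR)^{O(1)}$, and nonempty sets $\Phi(a)\subseteq\{0,1\}^{d_0}$ of equal size, such that:*

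1. *If $a$ and $b$ are adjacent, some bijection $\Phi(a)\to\Phi(b)$ moves every point by distance $W$.*
2. *If some point of $\Phi(a)$ is within distance $RW/2$ of $\Phi(b)$, then $\mathrm{dist}_\Gamma(a,b)\le R$.*

*Proof.* View $a$ as an element of $\mathbb F_{2^n}$, and let $\varphi(a)=(1,a,\dots,a^{2R+1})$, written as a binary vector. Any $2R+2$ or fewer distinct vectors of this form are linearly independent.

Extend the circuit so that it also computes $\varphi(a)+\varphi(b)$. Let $\mathcal V$ be the set of wire assignments of accepting computations, and let $\mathrm{out}(v)$ be the wires that carry $\varphi(a)+\varphi(b)$. The set $\mathcal V$ is defined by $(SR)^{O(1)}$ constraints on at most three bits each, with trivial constraints added for any unused wires. Apply Lemma 9, and define
$$\mathcal L=\mathrm{span}\{(\mathrm{enc}(v),\mathrm{out}(v)):v\in\mathcal V\},\qquad
\Phi(a)=\{(t,\mathrm{rep}(o+\varphi(a))):(t,o)\in\mathcal L\},$$
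where $\mathrm{rep}$ repeats every bit $RW$ times.

For part 1, let $v$ be an accepting computation for the edge $ab$. Send the point of $\Phi(a)$ indexed by $(t,o)$ to the point of $\Phi(b)$ indexed by $(t+\mathrm{enc}(v),o+\mathrm{out}(v))$. The second block is unchanged, and the first changes in $W$ positions.

For part 2, two points at distance at most $RW/2$ must have equal second blocks. So $\mathcal L$ contains a vector $(t,\varphi(a)+\varphi(b))$ in which $t$ has weight at most $RW/2$. By Lemma 9, there are at most $R$ edges $a_rb_r$ with
$$\varphi(a)+\varphi(b)=\sum_r\big(\varphi(a_r)+\varphi(b_r)\big).$$
By linear independence, every vertex appears an even number of times in this equation. If $a\ne b$, then $a$ and $b$ are the only vertices of odd degree in the multigraph formed by these edges. They therefore lie in the same component, and a path of at most $R$ edges joins them. ∎

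## 6 Main Analysis

We restate the main result and combine the pieces.

**Theorem 2.** *There is an absolute constant $C\ge1$ such that, for integers $\alpha,k\ge2$ and $d\ge\min\{\alpha^{C\log k},(2^\alpha k)^C\}$, every protocol with distortion $\alpha$ on $\{0,1\}^d$, and every $\alpha$-estimator, has cost more than $\alpha^k$.*

*Proof.* Set $R=20\alpha$. We choose $s$ and $h$ at the end.

**The instance.** Given the direction $i$ and the parameters of the slides as a witness, an edge of $\Gamma$ can be checked by a circuit of size polynomial in $L$, $K$, $R$, and $\log p$. We have $h\le K$, $L=O(R^3h/\beta^2)$, and $\log p=O(K+\log(RL))$. So Lemma 11 applies with
$$d_0\le(KR/\beta)^{C_1}$$
for an absolute constant $C_1$.

Let $\mathcal P$ be the law of a uniform point of $\Phi(\hat a)$, where $\hat a\sim\hat{\mathcal P}$. Define $\mathcal Q$ from $\hat{\mathcal Q}$ in the same way. If $d>d_0$, pad all points with zeros. Note that $\mathcal P$ depends only on $x$, and $\mathcal Q$ depends only on $y$.

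Any coupling of $\mathcal P$ and $\mathcal Q$ extends to a coupling of $\hat{\mathcal P}$ and $\hat{\mathcal Q}$, by sampling each vertex conditionally on its point. Lemmas 5 and 11 therefore give two cases.

- **Close.** Under $\Pr_1$, some coupling has $\|a-b\|_1=W$ with probability 1.
- **Far.** Under $\Pr_0$, with probability at least $0.99$, every coupling has $\Pr[\|a-b\|_1>10\alpha W]\ge0.99$.

**The test.** Suppose there is a protocol of either kind with cost at most $\alpha^k$. Run it, stopping with the answer "close" if it tries to use more than $10\alpha^k$ bits. On every input, this happens with probability at most $0.1$.

If the protocol samples a coupling, Alice then sends $a$ using $d_0$ bits, and Bob announces "far" when $\|a-b\|_1>10\alpha W$. In the close case this has probability at most $0.1$, by Markov's inequality. If the protocol is an estimator, Bob announces "far" when the estimate exceeds $\alpha W$. For both kinds of protocol,
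$${\Pr}_1[\text{far}]\le1/3\qquad\text{and}\qquad{\Pr}_0[\text{far}]\ge0.99\,(2/3-0.1)\ge0.56 .$$
The test uses at most $c=10\alpha^k+d_0+1$ bits. Apply Lemma 6 to each fixing of its randomness and average. We obtain $9\cdot2^{c-T}\ge0.94\cdot0.56-1/3>0.19$, and hence
$$T\le10\alpha^k+d_0+7.\tag{1}$$

**The parameters.** Let $C_0$ be a large absolute integer constant.

In regime (i), take $s=\lceil\log 4R\rceil$ and $h=C_0ks$. Then $K\le(eC_0k)^s$ and $R/\beta\le4^s$, so
$$d_0\le(4eC_0k)^{C_1s},\qquad \alpha^k\le 2^{ks},\qquad T=\big\lfloor2^{(C_0k-1)s/4}/50\big\rfloor .$$
For large enough $C_0$, this contradicts (1) for all $\alpha,k\ge2$. Since $s=O(\log\alpha)$, we also have $d_0\le\alpha^{C\log k}$ for an absolute constant $C$.

In regime (ii), take $s=1$ and $h=C_0kR$. Then
$$d_0\le\big((h+1)R\,2^R\big)^{C_1},\qquad\alpha^k\le2^{kR},\qquad T=\big\lfloor2^{(C_0kR-1)/4}/50\big\rfloor .$$
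Again (1) fails for large enough $C_0$, and now $d_0\le(2^\alpha k)^C$. ∎

*Proof of Corollary 3.* For part 1, take $k=\lceil(4CB)^2\rceil$ and $\alpha=\lfloor d^{1/(C\log k)}\rfloor$. For large $d$ we have $\alpha\ge d^{1/(2C\log k)}$. Since $\log k\le\sqrt k$, this gives $\alpha^k\ge d^{2B}$. A protocol of cost $d^B$ therefore has distortion more than $\alpha=d^{\Omega(1/\log B)}$.

For part 2, take $\alpha=\lfloor(\log d)/(2C)\rfloor$ and $k=\lfloor d^{1/(2C)}\rfloor$. Then $(2^\alpha k)^C\le d$ and $\alpha^k\ge2^k$. ∎

**Remark.** The close and far cases differ in how far almost *all* of the mass must move. Since $\|a-b\|_2=\sqrt{\|a-b\|_1}$ on the cube, the estimation bound also holds for every Wasserstein distance $W_r$, $1\le r\le\infty$, in Euclidean space, with approximation factor $\sqrt\alpha$ in place of $\alpha$.

## 7 Application: Multi-Pass Streaming

In the streaming version of the problem, the points of two multisets of size $n$ in $\{0,1\}^d$ arrive one at a time. The algorithm must estimate the EMD between them with probability at least $2/3$.

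**Corollary 12.** *No algorithm with $\mathrm{poly}(d,\log n)$ space and $\mathrm{poly}(d,\log n)$ passes approximates EMD within a factor $d^{o(1)}$. This holds under both Hamming and Euclidean distance, and even when points are never deleted.*

*Proof.* The distributions in Section 6 are uniform on multisets of a common size $n\le2^{2d}$. Stream Alice's points and then Bob's. By exchanging memory states, the parties simulate $r$ passes of an $S$-bit algorithm with at most $2rS$ bits. They obtain an estimator of cost $\mathrm{poly}(d)$ that is correct on these inputs. The proof of Theorem 2 uses correctness only on these inputs, so part 1 of Corollary 3 and the remark above apply. ∎
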